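\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sample}{\mathcal{S}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}

\title{The Sample Complexity of Learning Combinatorial Functions\\ from Pairwise Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A comparator for a set function $f$ on $n$ items predicts which of two random sets has the larger value. It has separation $\alpha$ if it is rarely wrong when the two values differ by more than a factor $\alpha$. Balcan, Vitercik and White showed that if $f$ is within a factor $\alpha$ of a power of a linear function, then such a comparator can be learned from comparisons among $\tilde O(n/\epsilon^3)$ random sets.

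We give a polynomial-time algorithm that needs only $O((n+\log(1/\delta))/\epsilon)$ sets, which is optimal up to a constant for every $\alpha$. The algorithm is a reduction to classification that loses nothing in the separation, and it yields a necessary and sufficient condition for an arbitrary class to be comparator-learnable. We use it to find the tradeoff between samples and separation for the standard valuation classes. Up to a factor $n$, and a factor $O(\log 2\alpha)$ in the exponent, separation $\alpha$ costs $\exp(\Theta(n/\alpha^3))$ samples for submodular valuations and $\exp(\Theta(n/\alpha^2))$ samples for XOS and subadditive valuations.
\end{abstract}

\section{Introduction}

A customer who cannot put a price on a bundle of goods can often still choose between two bundles. Balcan, Vitercik and White \cite{BVW} built a learning model around this observation. The learner draws random subsets of $[n]$, may ask which of two has the larger value under an unknown function $f$, and must then predict the outcome of new comparisons. It is charged only for pairs whose values differ by more than a factor $\alpha$, the \emph{separation}.

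Their main theorem says that a class approximable within $\alpha$ by powers of linear functions is learnable with separation $\alpha$ and error $\epsilon$ from $\tilde O(n/\epsilon^3)$ samples. Learning one linear separator takes only $O(n/\epsilon)$ samples, so it is natural to ask whether comparisons really cost the extra factor. One may also ask which classes are learnable when no linear approximation is available, and how much data it takes to achieve a smaller separation. This paper addresses these three questions.

\subsection{Our Results}

Table~\ref{tab} compares our upper bounds with those of \cite{BVW}.

In Section~\ref{sec:general} we show that every $\alpha$-approximable class is comparator-learnable with separation $\alpha$, in polynomial time, from
\[
O\left(\frac{n+\log(1/\delta)}{\epsilon}\right)
\]
samples (Theorem~\ref{thm:main}). A matching lower bound holds already for additive functions, however large $\alpha$ is (Theorem~\ref{thm:lower}). We also remove the approximability assumption. An arbitrary class is learnable with separation $\alpha$ from polynomially many samples if and only if its \emph{gap dimension} $d_\alpha$ is polynomially bounded (Theorem~\ref{thm:char}).

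\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||c|c||c|c|}
\hline
 & \multicolumn{2}{c||}{\cite{BVW}} & \multicolumn{2}{c|}{This paper}\\
Function class & Separation & Samples & Separation & Samples\\ \hline\hline
$\alpha$-approximable & $\alpha$ & $\tilde O(n/\epsilon^3)$ & $\alpha$ & $O(n/\epsilon)$\\ \hline
Arbitrary & -- & -- & $\alpha$ & $O((d_\alpha+n)/\epsilon)$\\ \hline
Submodular & $\sqrt n$ & $\tilde O(n/\epsilon^3)$ & $4\lceil (n/K)^{1/3}\rceil$ & $O(N_K/\epsilon)$\\ \hline
XOS & $O(\sqrt n)$ & $\tilde O(n/\epsilon^3)$ & $3\lceil (n/K)^{1/2}\rceil$ & $O(N_K/\epsilon)$\\ \hline
Subadditive & $\sqrt n\log n$ & $\tilde O(n/\epsilon^3)$ & $3\lceil (n/K)^{1/2}\rceil$ & $O(N_K/\epsilon)$\\ \hline
\end{tabular}
\caption{Upper bounds for constant $\delta$. Here $K\in[n]$ is arbitrary and $N_K=\sum_{i\le K}\binom ni$.}
\label{tab}
\end{table}

In Section~\ref{sec:val} we treat valuation functions at every separation. We prove the last three rows of the table, and show that the resulting tradeoff is tight up to a factor $O(\log 2\alpha)$ in the exponent (Theorems~\ref{thm:val} and~\ref{thm:tradeoff}). At the endpoint $K=1$, the submodular learner runs in polynomial time with the optimal number of samples, and its separation has the same exponent as the $\tilde\Omega(n^{1/3})$ lower bound of \cite{BVW}. For XOS and subadditive functions, the best separation attainable with polynomially many samples is $\Theta(\sqrt n)$, with no logarithmic factors.

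In Section~\ref{sec:add} we consider additive separation $\beta$ under the uniform distribution. The sample bound in \cite{BVW} is a polynomial in $n$ whose degree grows with $1/\beta$ and $1/\epsilon$, and its authors ask whether it can be improved. Our bound is linear in $n$.

\subsection{Our Techniques}

We keep two ideas from \cite{BVW}. A sorted random sample of \emph{landmarks} stands in for the unknown values. For two landmarks, a classifier is trained to tell the sets below the first from the sets above the second, and narrow pairs of landmarks are preferred to wide ones.

The comparator of \cite{BVW} lets any single classifier decide a comparison. Its analysis therefore adds up the errors of about $\epsilon^{-2}$ classifiers. We instead select one pair of landmarks for each possible midpoint and let the selected classifiers vote. The selection ensures that, on two well-separated sets, no correct classifier votes for the wrong order. The winning margin grows with the number of landmarks by which the two sets exceed the required separation. Consequently only the \emph{average} error of the classifiers matters.

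The reduction also allows each classifier to use its own features, which may depend on the data. For valuation functions we choose a short list of sampled sets of low value, use it to split a new set fractionally into pieces of size at most $K$, and learn a linear separator over the pieces.

\subsection{Related Work}

The closest work is \cite{BVW}. Its applications rest on the approximations of Goemans et al.\ \cite{GHIM}, and on the study of learning from values by Balcan and Harvey \cite{BH} and Balcan et al.\ \cite{BCIW}. Sketches of subadditive functions with factor $\tilde O(\sqrt n)$ appear in \cite{BDFKNR,CD}. Our hard submodular functions are the expander construction of \cite{BH} with different parameters, and our hard XOS functions follow \cite{BCIW}.

Several tools come from other areas. Summing threshold classifiers is standard in ordinal regression \cite{LL}, and bounding inversions by displacements goes back to Diaconis and Graham \cite{DG}. The additional difficulty here is that the learner cannot tell which pairs of thresholds are far enough apart to be learnable. The gap dimension is a multiplicative analogue of the $V_\gamma$ dimension \cite{ABCH}, and it is the VC dimension of a partial concept class \cite{AHHM}. Our list of low sets is found by the local search for Proportional Approval Voting of Aziz et al.\ \cite{Aziz}. We prove that it generalizes using the stable compression argument of Bousquet et al.\ \cite{BHMZ}.

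Comparisons have also been studied in other models, for example as queries in active classification \cite{KLMZ} and, recently, through partial concept classes in alignment \cite{HWX}.

\section{Preliminaries}

\subsection{Combinatorial Functions}

All functions map $2^{[n]}$ to $\R_{\ge0}$, the indicator vector of $S$ is $\chi(S)$, and $\alpha\ge1$ may depend on $n$. A \emph{valuation} is a monotone function with $f(\emptyset)=0$. It is \emph{subadditive} if $f(S\cup T)\le f(S)+f(T)$ for all $S,T$, and \emph{submodular} if $f(S\cup T)+f(S\cap T)\le f(S)+f(T)$ for all $S,T$. It is \emph{XOS} if it is a maximum of nonnegative additive functions. Submodular and XOS valuations are subadditive.

Following \cite{BVW}, a class $\F$ is \emph{$\alpha$-approximable} if there is a $p>0$ such that each $f\in\F$ has a vector $w$ with $w\cdot\chi(S)\ge0$ and $f(S)\le(w\cdot\chi(S))^p\le\alpha f(S)$ for all $S$.

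\subsection{Learning Model}

The learner draws independent sets from an unknown distribution $\D$. For any two sampled sets it may ask whether $f(S)\le f(S')$. It outputs a \emph{comparator} $g$, which names one of any two distinct sets as the larger.

\begin{definition}[\cite{BVW}]
An algorithm \emph{comparator-learns $\F$ with separation $\alpha$} if, for every $f\in\F$ and every $\D$, with probability at least $1-\delta$ its output satisfies
\[
\Pr_{S,S'\sim\D}[\alpha f(S)<f(S')\text{ and $g$ names }S]\le\epsilon .
\]
\end{definition}

The inequality is strict, as in the proof of the main theorem of \cite{BVW}. We reduce this task to the following classification problem.

\begin{definition}
A map $\lambda:2^{[n]}\to\{0,1,*\}$ is an \emph{$\alpha$-gap labeling} for $\F$ if there are $f\in\F$ and $t\ge0$ such that
\[
\lambda(S)=0\implies f(S)\le t,\qquad \lambda(S)=1\implies f(S)>\alpha t .
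\]
A classifier $h:2^{[n]}\to\{0,1\}$ \emph{errs} on $S$ if $\lambda(S)\ne *$ and $h(S)\ne\lambda(S)$. Its \emph{error} is the probability of this event under $\D$. A \emph{gap learner} with sample size $m(\eta,\delta)$ receives that many independent examples $(S,\lambda(S))$. For every $\alpha$-gap labeling, it returns a classifier of error at most $\eta$ with probability at least $1-\delta$. On other inputs it may return any classifier.

The \emph{gap dimension} $d_\alpha(\F)$ is the largest $d$ for which some $d$ sets receive all $2^d$ patterns in $\{0,1\}^d$ from $\alpha$-gap labelings.
\end{definition}

We use three known results on realizable PAC learning with error $\eta$ and confidence $1-\delta$.

\begin{fact}[\cite{Hanneke}]\label{f:han}
A class of VC dimension $d$ is learnable from $O((d+\log(1/\delta))/\eta)$ examples. The learner takes a majority vote of hypotheses from the class that are consistent with polynomially many explicit subsamples.
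\end{fact}

\begin{fact}[\cite{ACSZ}]\label{f:partial}
Consider a class of maps into $\{0,1,*\}$ that realizes all binary patterns on no set of more than $d$ points. It is learnable from $O((d+\log(1/\delta))/\eta)$ examples under every distribution on the points where the target is not $*$.
\end{fact}

\begin{fact}[\cite{BEHW,EHKV}]\label{f:lower}
For $d\ge2$, $\eta\le1/8$ and $\delta\le1/100$, learning a class of VC dimension $d$ requires $\Omega((d+\log(1/\delta))/\eta)$ examples.
\end{fact}

\begin{lemma}\label{lem:linear}
Let $\phi:2^{[n]}\to\mathbb{Q}^N$ be known. Suppose that for some $w$ and $\theta$ we have $w\cdot\phi(S)\le\theta$ when $\lambda(S)=0$, and $w\cdot\phi(S)>\theta$ when $\lambda(S)=1$. Then $O((N+\log(1/\delta))/\eta)$ examples suffice to find a classifier of error at most $\eta$ with probability $1-\delta$. The running time is polynomial in the total bit length of their feature vectors.
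\end{lemma}

\begin{proof}
Map an example to $(\phi(S),1)$ if its label is $0$ or $1$. Otherwise map it to the origin and give it label $0$. The halfspace $\{x:(w,-\theta)\cdot x>0\}$ labels all these points correctly. Apply Fact~\ref{f:han}, finding consistent halfspaces by linear programming, and classify a new set $S$ by the point $(\phi(S),1)$. If the assumption fails and some program is infeasible, return a constant.
\end{proof}

\section{An Optimal Framework for Learning with Comparisons}\label{sec:general}

\noindent\textbf{Overview of the algorithm.} Let $v_1\le\dots\le v_M$ be the values of the landmarks, and put $v_0=-\infty$ and $v_{M+1}=+\infty$. Call a pair $0\le i<j\le M+1$ \emph{wide} if $\alpha v_i<v_j$. A wide pair stays wide when $i$ decreases or $j$ increases. The gap learner succeeds on wide pairs, but comparisons do not reveal which pairs are wide. We therefore train on all pairs, test the results, and keep the narrowest successful pair for each value of $i+j$.

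\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1.} Set $\eta=\epsilon/100$, $\delta_0=\delta/(3\cdot4^n)$ and $M=\lceil 8\eta^{-1}\ln(1/\delta_0)\rceil$.
\begin{enumerate}
\item Draw samples $\sample_1,\sample_2,\sample_3$ of sizes $M$, $m(\eta,\delta_0)$ and $M$. Sort their union by $f$, recording ties. The members of $\sample_1$ are the landmarks.
\item For each pair with $v_i<v_j$, let $\lambda_{ij}(S)$ be $0$ if $f(S)\le v_i$, be $1$ if $f(S)\ge v_j$, and be $*$ otherwise. The sorted order determines these labels on the samples.
\item If $i=0$, let $h_{ij}\equiv1$. If $i>0$ and $j=M+1$, let $h_{ij}\equiv0$. Otherwise obtain $h_{ij}$ by running the gap learner on $\sample_2$ labeled by $\lambda_{ij}$. Pairs with the same values $(v_i,v_j)$ share one classifier.
\item \emph{Accept} $(i,j)$ if $h_{ij}$ errs, with respect to $\lambda_{ij}$, on at most $2\eta M$ members of $\sample_3$.
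\item For $s=1,\dots,2M+1$, let $(i_s,j_s)$ be the accepted pair with $i+j=s$ and the smallest $j-i$. Let $h_s$ be its classifier.
\item Define $\sigma(S)=\sum_s h_s(S)$. Output the comparator that names the set with the larger score $\sigma$, breaking ties arbitrarily.
\end{enumerate}
\end{minipage}}
\end{center}

The classifiers with $i=0$ or $j=M+1$ never err, so Step 5 always finds a pair. Sorting $m'$ sets takes $O(m'\log m')$ comparisons, and no other comparisons are made.

\begin{theorem}\label{thm:reduction}
Given a gap learner for $\F$ and $\alpha$ with sample size $m(\eta,\delta)$, Algorithm 1 comparator-learns $\F$ with separation $\alpha$ from
\[
m\left(\frac{\epsilon}{100},\frac{\delta}{3\cdot4^n}\right)+O\left(\frac{n+\log(1/\delta)}{\epsilon}\right)
\]
samples, using $O(M^2)$ calls to the gap learner. If the gap learner is valid only for a particular $\D$, the conclusion holds for that $\D$.
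\end{theorem}

\begin{proof}
A \emph{slab} is a family $\{S:f(S)\in I\}$, where $I\subseteq\R$ is an interval. Landmarks are always counted with multiplicity. Claim~\ref{cl:good} below shows that, with probability at least $1-\delta$:
\begin{enumerate}
\item[(G1)] every slab containing at most $c$ landmarks has probability at most $\eta+2c/M$;
\item[(G2)] every wide pair is accepted;
\item[(G3)] the classifier of every accepted pair has error at most $4\eta$.
\end{enumerate}
Fix an outcome with these properties. Let $\nu(S)$ be the number of indices $s$ for which $h_s$ errs on $S$ with respect to $\lambda_{i_sj_s}$. By (G3),
\begin{equation}\label{eq:nu}
\E_{S\sim\D}[\nu(S)]\le4\eta(2M+1)\le12\eta M .
\end{equation}

Given $S$ and $S'$, round $f(S)$ up and $f(S')$ down to landmarks by setting
\[
a=\min\{i:v_i\ge f(S)\},\qquad b=\max\{j:v_j\le f(S')\}.
\]
Thus $a$ depends only on $S$, and $b$ only on $S'$. The following two counts measure by how much the pair exceeds the required separation:
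\[
u=|\{j\in[M]:\alpha v_a<v_j\le f(S')\}|,\qquad
u'=|\{i\in[M]:f(S)\le v_i<v_b/\alpha\}| .
\]
Suppose that $\alpha f(S)<f(S')$ and $\sigma(S')\le\sigma(S)$. Claim~\ref{cl:vote} below gives $\max\{u,u'\}\le\nu(S)+\nu(S')$, so $u\le2\nu(S)$ or $u'\le2\nu(S')$. Hence one of the following four events occurs.
\begin{enumerate}
\item \emph{$\alpha f(S)<f(S')\le\alpha v_a$.} Fix $S'$ and put $x=f(S')/\alpha$. The event says that $f(S)<x$ and no landmark has its value in $[f(S),x)$. These sets $S$ form a slab without landmarks, so the probability is at most $\eta$.
\item \emph{$\alpha v_a<f(S')$ and $u\le2\nu(S)$.} Fix $S$. Since $u$ is nondecreasing in $f(S')$, these sets $S'$ form a slab. Applying the condition to its largest landmark, if it has one, shows that it contains at most $2\nu(S)$ landmarks. The probability is at most $\eta+4\E[\nu]/M$.
\item \emph{$v_b\le\alpha f(S)<f(S')$.} Fix $S$. The event says that $f(S')>\alpha f(S)$ and no landmark has its value in $(\alpha f(S),f(S')]$. As in the first case, the probability is at most $\eta$.
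\item \emph{$\alpha f(S)<v_b$ and $u'\le2\nu(S')$.} Fix $S'$. These sets $S$ form a slab, and its smallest landmark shows that it contains at most $2\nu(S')$ landmarks. The probability is at most $\eta+4\E[\nu]/M$.
\end{enumerate}
By \eqref{eq:nu}, the total is at most $4\eta+96\eta=\epsilon$.
\end{proof}

It remains to prove the two claims. The first can afford a union bound over all pairs of values of $f$, because this adds only $O(n)$ to $\log(1/\delta)$.

\begin{claim}\label{cl:good}
Properties (G1)--(G3) hold with probability at least $1-\delta$.
\end{claim}

\begin{proof}
The function $f$ takes at most $2^n$ values, so there are at most $4^n$ nonempty slabs. By the Chernoff bound, a slab of probability $\pi>\eta$ contains fewer than $\pi M/2$ landmarks with probability at most $e^{-\eta M/8}\le\delta_0$. Hence (G1) fails with probability at most $\delta/3$.

Condition on $\sample_1$. At most $4^n$ classifiers are trained. If a trained pair $(i,j)$ is wide, then $\lambda_{ij}$ is an $\alpha$-gap labeling with $t=v_i$. So, except with probability $\delta/3$, all wide pairs have classifiers of error at most $\eta$.

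Now condition on the classifiers as well. A classifier of error at most $\eta$ is rejected with probability at most $e^{-\eta M/3}$. One of error greater than $4\eta$ is accepted with probability at most $e^{-\eta M/2}$. Both bounds are at most $\delta_0$, so these events contribute at most $\delta/3$.
\end{proof}

\begin{claim}\label{cl:vote}
Under (G2), if $\sigma(S')\le\sigma(S)$, then $\max\{u,u'\}\le\nu(S)+\nu(S')$.
\end{claim}

\begin{proof}
We may assume that $u>0$ or $u'>0$. In either case $1\le a<b\le M$ and $(a,b)$ is wide.

We first show that every $s$ satisfies $i_s\ge a$ or $j_s\le b$. If $s\ge a+b$, put $i=\max\{a,s-M-1\}$. The pair $(i,s-i)$ either extends $(a,b)$ or ends at $M+1$. It is therefore wide and accepted, which gives $i_s\ge i\ge a$. If $s\le a+b$, put $j=\min\{b,s\}$. The pair $(s-j,j)$ either extends $(a,b)$ or starts at $0$, and so $j_s\le j\le b$.

Next, at least $\max\{u,u'\}$ indices $s$ satisfy both inequalities. If $j$ is counted by $u$, then $(a,j)$ is wide and $j\le b$, so $s=a+j$ is such an index. Likewise $s=i+b$ is such an index for each $i$ counted by $u'$.

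Let $\nu_s(S)\in\{0,1\}$ indicate whether $h_s$ errs on $S$. If $i_s\ge a$, then $S$ has label $0$ and $h_s(S)=\nu_s(S)$. If $j_s\le b$, then $S'$ has label $1$ and $h_s(S')=1-\nu_s(S')$. At least one of these holds, so
\[
h_s(S')-h_s(S)\ \ge\ \mathbf 1[i_s\ge a\text{ and }j_s\le b]-\nu_s(S)-\nu_s(S').
\]
Summing over $s$ gives $\sigma(S')-\sigma(S)\ge\max\{u,u'\}-\nu(S)-\nu(S')$.
\end{proof}

We can now strengthen the main theorem of \cite{BVW}.

\begin{theorem}\label{thm:main}
Every $\alpha$-approximable class is comparator-learnable with separation $\alpha$ from $O((n+\log(1/\delta))/\epsilon)$ samples, in time polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$.
\end{theorem}

\begin{proof}
Put $\theta=(\alpha t)^{1/p}$. Then $f(S)\le t$ implies $w\cdot\chi(S)\le\theta$, and $f(S)>\alpha t$ implies $w\cdot\chi(S)>\theta$. Lemma~\ref{lem:linear} with $\phi=\chi$ gives a gap learner, and Theorem~\ref{thm:reduction} applies.
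\end{proof}

\subsection{Lower Bounds and a Characterization}

Additive valuations are $1$-approximable, submodular and XOS. The next result therefore shows that Theorem~\ref{thm:main} is optimal, and it applies to every class in Section~\ref{sec:val}.

\begin{theorem}\label{thm:lower}
Let $n\ge3$, $\epsilon\le1/32$ and $\delta\le1/100$. For every $\alpha\ge1$, comparator-learning additive valuations with separation $\alpha$ requires $\Omega((n+\log(1/\delta))/\epsilon)$ samples.
\end{theorem}

\begin{proof}
We use a comparator learner to PAC-learn an arbitrary labeling $z\in\{0,1\}^{n-1}$ of $[n-1]$ under an arbitrary distribution $P$. Give item $n$ weight $2\alpha$. Give item $i<n$ weight $1$ if $z_i=0$ and weight $4\alpha^2$ if $z_i=1$. Let $\D$ return $\{n\}$ with probability $1/2$, and otherwise $\{i\}$ with $i\sim P$. Each sample can be simulated with at most one labeled example, and the labels determine all comparisons.

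Predict $z_i=1$ exactly when the comparator names $\{i\}$ over $\{n\}$. A wrong prediction at $i$ contributes $P(i)/4$ to the error of the comparator. The prediction error is thus at most $4\epsilon$, and Fact~\ref{f:lower} applies.
\end{proof}

In a general class, the order of the sampled sets may carry information about unseen sets. The lower bound in the next theorem allows for this by counting all possible orders.

\begin{theorem}\label{thm:char}
Let $\F$ be any class and let $d=d_\alpha(\F)$. Then $\F$ is comparator-learnable with separation $\alpha$ from $O((d+n+\log(1/\delta))/\epsilon)$ samples. Conversely, if $m\ge1$ samples suffice for some $\epsilon\le1/128$ and $\delta\le1/2$, then
\[
m\ln m\ge d/8-\ln(2d+2).
\]
In particular, polynomially many samples suffice if and only if $d_\alpha(\F)$ is polynomially bounded in $n$.
\end{theorem}

\begin{proof}
Add to the domain a dummy point that always has label $0$, and replace every example labeled $*$ by that point. Fact~\ref{f:partial} then gives a gap learner, and Theorem~\ref{thm:reduction} gives the upper bound.

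For the converse, let $\D$ be uniform on $d$ sets $A_1,\dots,A_d$ that witness the gap dimension. For each $z\in\{0,1\}^d$ with $\lfloor d/2\rfloor$ ones, fix $f_z\in\F$ with $\alpha f_z(A_i)<f_z(A_j)$ whenever $z_i=0$ and $z_j=1$. There are at least $2^d/(d+1)$ such vectors. Choose the target uniformly among them.

Suppose one comparator has error at most $\epsilon$ for both $z$ and $z'$, whose Hamming distance is $2c$. The two targets separate $c^2$ pairs in opposite directions. Each pair contributes $1/d^2$ to one of the two errors, so $c^2\le2\epsilon d^2$ and $2c\le d/4$. By Hoeffding's inequality, one comparator therefore succeeds on at most $2^de^{-d/8}$ targets.

Fix the sample and the learner's random choices, which are independent of $z$. The output now depends only on the order, with ties, of the $m$ sampled sets. There are at most $m^m$ such orders. Hence $1/2\le m^m(d+1)e^{-d/8}$.
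\end{proof}

\section{Application to Valuation Functions}\label{sec:val}

We now construct efficient gap learners for valuations. Recall that $N_K$ is the number of subsets of $[n]$ of size at most $K$.

\begin{theorem}\label{thm:val}
Let $K\in[n]$. Submodular valuations are comparator-learnable with separation $4\lceil(n/K)^{1/3}\rceil$, and subadditive valuations with separation $3\lceil(n/K)^{1/2}\rceil$. Both algorithms use $O((N_K+\log(1/\delta))/\epsilon)$ samples and run in time polynomial in $N_K$, $1/\epsilon$ and $\log(1/\delta)$.
\end{theorem}

A \emph{committee} is a list of sets $P_1,\dots,P_k$, with repetitions allowed. Let $\deg(x)$ be the number of members that contain item $x$. The \emph{price} of $x$ is $y(x)=1/(1+\deg(x))$, and $y(B)=\sum_{x\in B}y(x)$. Call $B$ \emph{cheap} if $y(B)\le2n/k$.

\begin{proof}[Proof of Theorem~\ref{thm:val}]
Let $\alpha$ be the stated separation, and let $\lambda$ be an $\alpha$-gap labeling arising from $f$ and $t$. Take $k=\lceil(n/K)^{1/3}\rceil^2$ in the submodular case and $k=\lceil(n/K)^{1/2}\rceil$ in the subadditive case. In both cases $k\log(2k)=O(n)$.

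Lemma~\ref{lem:committee} below finds, with probability $1-\delta/2$, a committee whose members have value at most $t$ and for which the $0$-labeled sets that are not cheap have probability at most $\eta/2$. Lemmas~\ref{lem:submod} and~\ref{lem:subadd} then supply at most $N_K+1$ features in which the cheap sets labeled $0$ and $1$ are linearly separable.

Draw a fresh sample. Give the sets that are not cheap the label $*$ and the zero feature vector, and apply Lemma~\ref{lem:linear} with parameters $\eta/2$ and $\delta/2$. Use the resulting classifier on cheap sets, and predict $1$ on all others. This is a gap learner with sample size $O((N_K+\log(1/\delta))/\eta)$. Since $N_K\ge n$, Theorem~\ref{thm:reduction} completes the proof.
\end{proof}

\subsection{Choosing a Committee}

\begin{lemma}\label{lem:committee}
From $O((k\log(2k)+\log(1/\delta))/\eta)$ examples one can compute, in polynomial time, a committee of size $k$ whose members are empty or labeled $0$. With probability at least $1-\delta$ it satisfies
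\[
\Pr_{S\sim\D}[\lambda(S)=0\text{ and $S$ is not cheap}]\le\eta .
\]
\end{lemma}

\begin{proof}
Start with $k$ copies of $\emptyset$. While some $0$-labeled example is not cheap, append the lexicographically first such set $A$. Then delete the first member $P$ that minimizes $\sum_{x\in P}1/\deg(x)$, with degrees taken in the enlarged list.

As in \cite{Aziz}, consider the potential $\Phi=\sum_xH_{\deg(x)}$, where $H_j=1+\frac12+\dots+\frac1j$ and $H_0=0$. Appending $A$ raises $\Phi$ by $y(A)>2n/k$. Deleting $P$ lowers it by $\sum_{x\in P}1/\deg(x)$. These quantities sum to at most $n$ over the $k+1$ members, so the smallest is less than $n/k$. Each round thus gains more than $n/k$. Since $0\le\Phi\le nH_k$ between rounds, there are at most $\kappa=\lceil kH_k\rceil$ rounds.

For generalization we follow \cite{BHMZ}. Let the sample consist of $2\kappa$ groups of $\ell$ examples, where $\ell=\lceil(\kappa\ln4+\ln(1/\delta))/(\kappa\eta)\rceil$. Some $\kappa$ groups contain all the sets that are ever appended. Run on these groups alone, the search makes the same choices and returns the same committee. Every $0$-labeled example in the other groups is cheap for this committee.

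For a fixed choice of $\kappa$ groups, the committee computed from them is independent of the other $\kappa\ell$ examples. If it violates the conclusion, then all $0$-labeled sets among those examples are cheap with probability at most $e^{-\eta\kappa\ell}$. A union bound over the choices of groups gives failure probability at most $4^\kappa e^{-\eta\kappa\ell}\le\delta$.
\end{proof}

\subsection{Submodular Functions}

We need systematic sampling \cite{Madow}. Given a vector in $[0,1]^n$ with sum at most $K$, lay half-open intervals of those lengths end to end, starting at $0$. Draw $\xi$ uniformly from $[0,1)$ and select the items whose intervals meet $\xi+\mathbb Z$. The selected set has size at most $K$ and has the given marginals. Its distribution has at most $n+1$ outcomes and can be listed in polynomial time.

\begin{lemma}\label{lem:submod}
Let $r=\lceil(n/K)^{1/3}\rceil$ and fix a committee of size $k=r^2$. From the committee alone, one can compute $N_K+1$ rational features of any cheap set $B$ in time polynomial in $N_K$, with the following property. For every submodular valuation $f$ and every $t\ge\max_if(P_i)$, some linear function $L$ of the features satisfies, for all cheap $B$,
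\[
f(B)\le t\implies L(B)\le3rt,\qquad f(B)>4rt\implies L(B)>3rt .
\]
\end{lemma}

\begin{proof}
\emph{The features.} A cheap set has $y(B)\le2n/r^2\le2rK$. Start with $T=B$. While some member has $y(T\cap P_i)>K$, take the first such member and replace $T$ by $T\setminus P_i$. Let $q$ be the number of removals and put $\rho=2r-q$. Each removal lowers $y(T)$ by more than $K$, so at the end
\[
\rho\ge1,\qquad y(T)\le\rho K,\qquad y(T\cap P_i)\le K\ \text{ for all }i .
\]
Systematic sampling gives a random set $Q_0\subseteq T$ with marginals $y(x)/\rho$, and random sets $Q_i\subseteq T\cap P_i$ with marginals $y(x)$. All have size at most $K$. The features are $q$ and the numbers
\[
\phi_Q=\rho\Pr[Q_0=Q]+\sum_{i=1}^k\Pr[Q_i=Q],\qquad |Q|\le K .
\]
They are integer multiples of $1/(k+1)!$, so they have polynomial bit length. They cover each item of $T$ exactly once:
\begin{equation}\label{eq:cover}
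\sum_{Q\ni x}\phi_Q=y(x)(1+\deg(x))=1\qquad(x\in T).
\end{equation}

\emph{The linear function.} Select each committee member independently with probability $1/r$, and let $X$ be the union of the selected members. By subadditivity, $\E f(X)\le kt/r=rt$. Define
\[
\bar f(S)=\E[f(S\cup X)-f(X)],\qquad L(B)=tq+\sum_Q\bar f(Q)\,\phi_Q .
\]
The function $\bar f$ is a submodular valuation with $\bar f\le f$. The coefficients $t$ and $\bar f(Q)$ do not depend on $B$.

\emph{Sets of high value.} Order the items of $T$, and let $c(x)$ be the marginal value of $x$ under $\bar f$ given the earlier items. Then $c(T)=\bar f(T)$, and submodularity gives $c(Q)\le\bar f(Q)$ for $Q\subseteq T$. By \eqref{eq:cover},
\[
\bar f(T)=\sum_Q\phi_Q\,c(Q)\le\sum_Q\phi_Q\bar f(Q).
\]
The set $B\setminus T$ is covered by $q$ committee members, so $\bar f(B)\le qt+\bar f(T)\le L(B)$. Therefore
\[
f(B)\le\E f(B\cup X)=\E f(X)+\bar f(B)\le rt+L(B),
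\]
which proves the second implication.

\emph{Sets of low value.} Let $X_i$ be the union of the selected members among $P_1,\dots,P_i$. The selection of $P_i$ is independent of $X_{i-1}$, so telescoping gives
\[
f(T)\ge\E f(T\cap X)=\frac1r\sum_{i=1}^k\E\big[f\big((T\cap X_{i-1})\cup(T\cap P_i)\big)-f(T\cap X_{i-1})\big]\ge\frac1r\sum_{i=1}^k\bar f(T\cap P_i).
\]
The last step uses $T\cap X_{i-1}\subseteq X$, together with monotonicity and submodularity. If $f(B)\le t$, it follows that $\sum_{i\ge1}\E\bar f(Q_i)\le rf(T)\le rt$. Also $\bar f(Q_0)\le f(B)\le t$. Hence $L(B)\le qt+\rho t+rt=3rt$.
\end{proof}

\subsection{XOS and Subadditive Functions}

\begin{lemma}\label{lem:subadd}
Let $r=\lceil(n/K)^{1/2}\rceil$ and fix a committee of size $r$. One can compute $N_K$ binary features of any cheap set $B$ in time polynomial in $N_K$, with the following property. For every subadditive valuation $f$ and every $t\ge\max_if(P_i)$, some linear function $L$ of the features satisfies, for all cheap $B$,
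\[
f(B)\le t\implies L(B)\le2rt,\qquad f(B)>3rt\implies L(B)>2rt .
\]
\end{lemma}

\begin{proof}
Let $U=\bigcup_iP_i$, so that $f(U)\le rt$. Items outside $U$ have price $1$, and hence $|B\setminus U|\le2n/r\le2rK$. Cut $B\setminus U$, in increasing order, into at most $2r$ pieces of size at most $K$. Let $\phi_Q$ indicate whether $Q$ is a piece, and put $L(B)=\sum_Qf(Q)\phi_Q$. Monotonicity gives $L(B)\le2rf(B)$, and subadditivity gives $f(B)\le rt+L(B)$.
\end{proof}

\subsection{Lower Bounds}

We now show that the dependence on the separation in Theorem~\ref{thm:val} is nearly optimal over the whole range of $\alpha$.

\begin{theorem}\label{thm:tradeoff}
Let $m^*(n,\alpha)$ be the least number of samples that suffices for separation $\alpha$ with $\epsilon=\delta=1/200$. Put $p=3$ for submodular valuations, and $p=2$ for XOS or subadditive valuations. There are absolute constants $c,C>0$ such that for all $n\ge3$ and $\alpha\ge1$,
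\[
c\left(n+2^{\,cn/\alpha^p}\right)\ \le\ m^*(n,\alpha)\ \le\ Cn\,(2\alpha)^{Cn/\alpha^p}.
\]
Moreover, for XOS and subadditive valuations $m^*$ is superpolynomial whenever $\alpha=o(\sqrt n)$.
\end{theorem}

\begin{proof}
If $\alpha<4$, the upper bound follows from Theorem~\ref{thm:char} and $d_\alpha\le2^n$. Otherwise apply Theorem~\ref{thm:val} with $K=\lceil n/\lfloor\alpha/4\rfloor^p\rceil$. The separation is at most $\alpha$. Since $n/K\le\alpha^p$ and $K-1\le8^pn/\alpha^p$, we have
\[
N_K\le(en/K)^K\le en\,(e\alpha^p)^{8^pn/\alpha^p}.
\]

Theorem~\ref{thm:lower} gives $m^*=\Omega(n)$. This proves the lower bound when $n/\alpha^p$ is below any fixed constant, so assume that it is large. By Theorem~\ref{thm:char}, it suffices to prove $d_\alpha\ge2^{\Omega(n/\alpha^p)}$. Both constructions use \emph{random transversals}: we fix disjoint groups of items, and form a set by choosing one item uniformly and independently from each group.

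\medskip\noindent\emph{Submodular valuations.} We adapt the construction of \cite{BH}. Put
\[
a=\lfloor\alpha\rfloor+2,\qquad b=\lfloor n/(100a^3)\rfloor,\qquad s=ab,\qquad d=2^{b-2}.
\]
Take $s$ groups of $100a^2$ items and independent random transversals $A_1,\dots,A_d$. Write $A(J)=\bigcup_{i\in J}A_i$.

Fix $J$ with $1\le|J|=j\le4a$, and reveal its $sj$ choices in turn. Each repeats an earlier choice with conditional probability at most $1/(25a)$. The number of repeats is thus dominated by a binomial variable of mean $bj/25$. By the Chernoff bound, it reaches $bj/2$ with probability at most $(2e/25)^{bj/2}\le2^{-bj}$. Since $\sum_{j\ge1}d^j2^{-bj}<1$, we can fix the sets so that
\begin{equation}\label{eq:expand}
|A(J)|\ge(s-b/2)|J|\qquad\text{whenever }|J|\le4a .
\end{equation}
Given the set $Z\subseteq[d]$ of indices to be labeled $0$, define
\[
F(S,J)=|S\cup A(J)|-(s-b)|J|,\qquad
f(S)=\min\Big\{s,\ \min_{J\subseteq Z,\ |J|\le4a}F(S,J)\Big\}.
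\]
By \eqref{eq:expand}, $F(S,J)\ge b|J|/2$ in this range. So $f$ is a valuation, and $F(S,J)<s$ forces $|J|<2a$.

To check submodularity, take two sets $S,T$. If $f(S)=s$ or $f(T)=s$, the inequality follows from monotonicity and $f\le s$. Otherwise let $I$ and $J$ be their minimizers, so that $|I\cup J|\le4a$. The sets $S\cup A(I)$ and $T\cup A(J)$ have union $S\cup T\cup A(I\cup J)$, and their intersection contains $(S\cap T)\cup A(I\cap J)$. Therefore
\[
f(S)+f(T)\ge F(S\cup T,I\cup J)+F(S\cap T,I\cap J)\ge f(S\cup T)+f(S\cap T).
\]
If $i\in Z$, then $f(A_i)\le F(A_i,\{i\})=b$. If $i\notin Z$, then either $f(A_i)=s$, or the minimizer $J$ has $|J|<2a$. In the latter case \eqref{eq:expand}, applied to $J\cup\{i\}$, gives $F(A_i,J)\ge s-b/2$. In both cases $f(A_i)\ge(a-\frac12)b>\alpha b$. Every pattern is thus realized with $t=b$, and $d_\alpha\ge2^{b-2}$.

\medskip\noindent\emph{XOS and subadditive valuations.} Suppose that $A_1,\dots,A_d$ have size $s$ and pairwise intersections of size at most $t<s/\alpha$. As in \cite{BCIW}, the XOS functions $f(S)=\max_{i\notin Z}|S\cap A_i|$ realize every pattern, where an empty maximum is $0$. So $d_\alpha\ge d$.

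Take $s=\lfloor n/w\rfloor$ groups of $w=\lceil4\alpha\rceil$ items. Two random transversals share at least $2s/w$ items with probability at most $e^{-s/(3w)}$. A union bound gives a family as above, with $t=2s/w$ and $d=\lfloor e^{s/(6w)}\rfloor=2^{\Omega(n/\alpha^2)}$.

For the last statement we use the codes of Kautz and Singleton \cite{KS}. Choose a prime $s\in[\sqrt n/2,\sqrt n]$ and identify $s^2$ items with $\mathbb F_s^2$. The graphs of the polynomials of degree at most $t=\lceil s/\alpha\rceil-1$ have size $s$ and pairwise intersections of size at most $t$. Hence $d_\alpha\ge s^{s/\alpha}$, which is superpolynomial when $\alpha=o(\sqrt n)$.
\end{proof}

\begin{remark}
For subadditive valuations, $d_\alpha$ is exactly the largest size of a family in which no set is covered by $\lfloor\alpha\rfloor$ or fewer others. Indeed, a covered set cannot have label $1$ while all the others have label $0$. Conversely, in a cover-free family every pattern is realized by letting $f(S)$ be the least number of $0$-labeled members needed to cover $S$, capped at $\lfloor\alpha\rfloor+1$. The logarithmic factor left in Theorem~\ref{thm:tradeoff} for this class is thus the same one that separates the classical bounds for superimposed codes \cite{DR}.
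\end{remark}

\section{Additive Separation}\label{sec:add}

Under \emph{additive separation $\beta$}, the comparator is charged for the pairs with $f(S)+\beta<f(S')$. This is multiplicative separation $e^\beta$ for the function $e^f$, which has the same comparisons as $f$. Theorem~\ref{thm:reduction} therefore applies without change.

We use two results of Feldman and Vondr\'ak, for the $\ell_2$ norm under the uniform distribution and $\gamma\in(0,1/2)$. Every submodular function with range in $[0,1]$ is within $\gamma$ of a function of $J=O(\gamma^{-2}\log(1/\gamma))$ variables \cite{FVjunta}. It is also within $\gamma$ of a polynomial of degree $k=O(\gamma^{-4/5}\log(1/\gamma))$ \cite{FVdeg}.

\begin{theorem}
Let $\beta\in(0,1)$ and $\gamma=\beta\sqrt\epsilon/120$. Under the uniform distribution, monotone submodular functions with range in $[0,1]$ are comparator-learnable with additive separation $\beta$ from
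\[
O\left(\frac{n+2^{\tilde O(\gamma^{-4/5})}+\log(1/\delta)}{\epsilon}\right)
\]
samples.
\end{theorem}

\begin{proof}
We construct a gap learner with error $\eta=\epsilon/100$. Keep only the Fourier coefficients of $f$ that are supported on its $J$ variables and have degree at most $k$. There are at most $R=(J+1)^k$ of them. Round each toward zero to a multiple of $\gamma/R$. By Parseval's identity, the resulting polynomial $P$ has $\|f-P\|_2\le3\gamma$.

Let $\mathcal H$ consist of all threshold functions of all polynomials of this form. There are at most $2^n$ choices of variables, and at most $2^n+1$ threshold functions for each polynomial. So $\log|\mathcal H|=O(n+R\log(R/\gamma))$.

In a gap labeling, label $0$ implies $f\le\tau$ and label $1$ implies $f>\tau+\beta$, for some $\tau$. The classifier $\mathbf 1[P>\tau+\beta/2]$ errs only where $|f-P|\ge\beta/2$. By Markov's inequality its error is at most $36\gamma^2/\beta^2=\eta/4$.

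Take $O((\log|\mathcal H|+\log(1/\delta))/\eta)$ examples. By Chernoff and union bounds, with probability $1-\delta$ this classifier has empirical error at most $\eta/2$, while every member of $\mathcal H$ with error above $\eta$ has empirical error above $\eta/2$. Minimizing the empirical error over $\mathcal H$ is therefore a gap learner, and Theorem~\ref{thm:reduction} applies.
\end{proof}

\section{Conclusion}

Learning a comparator with separation $\alpha$ reduces to classification across a gap of ratio $\alpha$, with no loss in the separation and a constant-factor loss in the error. This gives the optimal sample complexity for $\alpha$-approximable classes, a characterization of the learnable classes, and a nearly tight tradeoff between samples and separation for valuations.

Two quantitative gaps remain. The exponents in Theorem~\ref{thm:tradeoff} differ by a factor $O(\log2\alpha)$. For an arbitrary class, Theorem~\ref{thm:char} decides whether polynomially many samples suffice, but it does not give the exact joint dependence on $d_\alpha$ and $\epsilon$.

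\begin{thebibliography}{99}\small
\bibitem{ACSZ} I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS 2023. arXiv:2304.09167.
\bibitem{ABCH} N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. \emph{J. ACM}, 1997.
\bibitem{AHHM} N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS 2021.
\bibitem{Aziz} H. Aziz, E. Elkind, S. Huang, M. Lackner, L. S\'anchez-Fern\'andez, P. Skowron. On the complexity of extended and proportional justified representation. AAAI 2018.
\bibitem{BDFKNR} A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, T. Roughgarden. Sketching valuation functions. SODA 2012.
\bibitem{BCIW} M.-F. Balcan, F. Constantin, S. Iwata, L. Wang. Learning valuation functions. COLT 2012.
\bibitem{BH} M.-F. Balcan, N. Harvey. Submodular functions: learnability, structure, and optimization. \emph{SIAM J. Comput.}, 2018.
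\bibitem{BVW} M.-F. Balcan, E. Vitercik, C. White. Learning combinatorial functions from pairwise comparisons. COLT 2016. arXiv:1605.09227.
\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 1989.
\bibitem{BHMZ} O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. COLT 2020.
\bibitem{CD} K. Cohavi, S. Dobzinski. Faster and simpler sketches of valuation functions. arXiv:1407.7269.
\bibitem{DG} P. Diaconis, R. Graham. Spearman's footrule as a measure of disarray. \emph{J. Royal Statist. Soc. B}, 1977.
\bibitem{DR} A. D'yachkov, V. Rykov. Bounds on the length of disjunctive codes. \emph{Problems Inform. Transmission}, 1982.
\bibitem{EHKV} A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. \emph{Inform. Comput.}, 1989.
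\bibitem{FVjunta} V. Feldman, J. Vondr\'ak. Optimal bounds on approximation of submodular and XOS functions by juntas. \emph{SIAM J. Comput.}, 2016.
\bibitem{FVdeg} V. Feldman, J. Vondr\'ak. Tight bounds on low-degree spectral concentration of submodular and XOS functions. FOCS 2015.
\bibitem{GHIM} M. Goemans, N. Harvey, S. Iwata, V. Mirrokni. Approximating submodular functions everywhere. SODA 2009.
\bibitem{Hanneke} S. Hanneke. The optimal sample complexity of PAC learning. \emph{JMLR}, 2016.
\bibitem{HWX} S. Hanneke, H. Wang, M. Xu. Towards a theory of inference-time alignment with unknown rewards. arXiv:2608.15402.
\bibitem{KLMZ} D. Kane, S. Lovett, S. Moran, J. Zhang. Active classification with comparison queries. FOCS 2017.
\bibitem{KS} W. Kautz, R. Singleton. Nonrandom binary superimposed codes. \emph{IEEE Trans. Inform. Theory}, 1964.
\bibitem{LL} L. Li, H.-T. Lin. Ordinal regression by extended binary classification. NIPS 2006.
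\bibitem{Madow} W. Madow. On the theory of systematic sampling, II. \emph{Ann. Math. Statist.}, 1949.
\end{thebibliography}

\end{document}
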